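# Conflicting Derivations in the Certainty Factor Model: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

Under independence assumptions, the certainty factor model agrees with its probabilistic definition as long as all rules point the same way. This paper determines how much conflict between rules is compatible with such agreement when no independence is assumed. Fix $0<c<1$, and take $n$ rules with certainty factor $c$ and $n$ rules with certainty factor $-c$, all concluding on one hypothesis. We require the combined factor of every subset of these rules to be correct to within $\delta\le 1/3$, and we put $\lambda=\max\{n^{1/3},\,n/\ln(1/\delta)\}$. For $\lambda\le t\le n$, the supremum over all such probability spaces of the probability that at least $t$ rules succeed on each side is $(\Theta(\lambda/t))^{2t}$. Exact correctness therefore allows conflicts of size $n^{1/3}$, and substantially larger ones only with exponentially small probability. The bound $O(\lambda)$ on the size of a conflict extends to factors from any fixed finite subset of $(-1,1)$.

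## 1. INTRODUCTION

The certainty factor model of E.H. Shortliffe and B.G. Buchanan [2] defines certainty factors in terms of probabilities, and then computes with them by means of combination functions. In [1], L.C. van der Gaag asks when the computed factors equal the defined ones. For co-concluding production rules she proves equality under independence assumptions, provided that the derivations all confirm or all disconfirm the hypothesis. For conflicting derivations she observes that equality fails in general, and she leaves the size of the error aside. We show how far her positive results can be carried into the conflicting case when the independence assumptions may be replaced by any assumptions at all.

Several other authors have studied this combination function. J.B. Adams [3] derived parts of it from independence assumptions which, as is pointed out in [1], leave only trivial cases when imposed together. P. Hájek [4] described its group structure. D. Heckerman [5] showed that the original definition is untenable if a rule must keep its factor after the prior has been updated by other evidence, and he redefined the factors through likelihood ratios. His argument does not apply here, since we follow [1] in measuring every factor from one prior. S. Schocken [6] ties the consistency of the measures of belief and disbelief to independence conditions; our notion of correctness does not require such conditions. B.P. Wise and M. Henrion [7] compare the model with probability theory on examples. Recently T. Tammet, P. Järv and D. Draheim [8] have read the formula for conflicting rules as the probability that some supporting item survives refutation, which again gives the numbers another meaning. We know of no earlier bound on the amount of conflict that the original definition permits.

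Our result may be described informally as follows. The *depth of conflict* of an outcome is the number of successful rules on the side where fewer succeed. Suppose that all rules have strength $c$ and that the model is exactly correct for every subset of them.

1. If there is no conflict, all rules can succeed together with constant probability (Example 3.1).
2. If there are $n$ rules on each side and the pieces of evidence are independent, the expected depth is at most $1/c$ (Proposition 3.2).
3. Without independence, a depth of order $n^{1/3}$ can occur with probability of order at least $1/\ln n$ (Theorem 5.1). A sufficiently large constant multiple of this depth always has exponentially small probability (Theorem 4.1).

The first two statements are elementary and serve for comparison. The third, together with its sharp extension to an error $\delta$, is our contribution. The upper bound holds for every prior; the matching construction uses the prior $1/2$.

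The tools are classical. In particular, the idea of applying a Chebyshev polynomial of degree $k$ to the number of events that occur, so as to resolve that number down to $n/k^2$, is taken from N. Linial and N. Nisan [9].

## 2. FACTORIAL MOMENTS AND POLYNOMIALS

This section collects four elementary facts. The properties of Chebyshev and Legendre polynomials that we use can be found in [10]. We write $(x)_r=x(x-1)\cdots(x-r+1)$, and $\mathbb E$ for expectation.

**PROPOSITION 2.1.** *Let $x^*$ be binomial with $x$ trials and success probability $q\in(0,1)$. Then*
$$\mathbb E\,(x^*)_r=q^r(x)_r,\qquad \mathbb E\,\frac1{(x^*+r)_r}\le\frac{q^{-r}}{(x+r)_r}.$$

PROOF. The equality counts ordered $r$-tuples of successes. For the inequality, substitute $\binom xy/(y+r)_r=\binom{x+r}{y+r}/(x+r)_r$ and sum over $y$. ∎

For a polynomial $R$, let $R^\sharp$ be obtained by replacing the coefficient of each power by its absolute value.

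**PROPOSITION 2.2.** *If $R(x)=\sum_r R_r\,(x)_r$, then $\sum_r|R_r|\,(x)_r\le R^\sharp(x)$ for all integers $x\ge0$.*

PROOF. Each power of $x$ is a nonnegative combination of the $(x)_r$, and these are nonnegative at such $x$. ∎

The next polynomial is Fejér's kernel in algebraic form.

**PROPOSITION 2.3.** *For each $k\ge1$ there is a polynomial $H_k$ of degree $k-1$ with $H_k(0)=1$, $H_k^\sharp(1)\le6^k$, and*
$$0\le H_k(\xi)\le\min\{1,\,1/(k^2\xi)\}\qquad(0<\xi\le1).$$

PROOF. Take $H_k(\xi)=(1-T_k(1-2\xi))/(2k^2\xi)$, where $T_k$ is the Chebyshev polynomial. Then $H_k(\sin^2\vartheta)=\sin^2(k\vartheta)/(k^2\sin^2\vartheta)$, which gives the value at $0$ and the displayed bounds. All zeros of $T_k(1-2\xi)$ are positive, so its coefficients alternate in sign. Their absolute values therefore add up to $T_k(3)\le6^k$. ∎

**PROPOSITION 2.4.** *Let $K\ge1$ be an integer and $z_0=1/(5K^2+1)$. There is a piecewise continuous function $\varphi$ with $\varphi=-1$ on $(0,z_0)$, $|\varphi|\le1/4$ on $[z_0,1]$ and $\varphi=0$ on $(1,\infty)$, such that*
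$$\int_0^\infty\varphi(z)z^{d-1}\,dz=0\qquad(d=1,\dots,K).$$

PROOF. Let $\ell_r$ be the Legendre polynomial of degree $r$, moved affinely from $[-1,1]$ to $[z_0,1]$. On that interval the $\ell_r$ are orthogonal, $|\ell_r|\le1$, and $\int\ell_r^2=(1-z_0)/(2r+1)$. There we put
$$\varphi=\sum_{r=0}^{K-1}\frac{2r+1}{1-z_0}\Big(\int_0^{z_0}\ell_r\Big)\ell_r .$$
Then $\int_0^1\varphi\ell_r=0$ for $r<K$, which gives the required integrals.

For $0\le z\le z_0$ let $\eta=(z_0-z)/(1-z_0)\le1/(5K^2)$. The expansion of a Legendre polynomial at an endpoint gives, for $r<K$,
$$|\ell_r(z)|=\sum_s\binom rs\binom{r+s}s\eta^s\le\sum_s\frac{(r(r+1)\eta)^s}{s!}\le\exp(1/5).$$
Since $\sum_{r<K}(2r+1)=K^2$, we get $|\varphi|\le\frac15\exp(1/5)<\frac14$ on $[z_0,1]$. ∎

## 3. A FORMAL DESCRIPTION OF THE PROBLEM

### 3.1. Preliminaries

**DEFINITION 3.1.** A *rule set* consists of finitely many confirming rules $e_r\to h$ with factors $c_r\in(0,1)$ and disconfirming rules $f_s\to h$ with factors $-c'_s\in(-1,0)$. The rule set with $n$ rules of factor $c$ and $n$ rules of factor $-c$ is denoted by $\mathcal R(n,c)$.

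A *realization* of a rule set is a finite probability space $(\Omega,P)$ with events $h,e_r,f_s$ such that $0<p<1$, where $p=P(h)$. For sets of indices $I,J$ we put
$$E_{I,J}=\bigcap_{r\in I}e_r\cap\bigcap_{s\in J}f_s .$$

In the terminology of [1], the user's de facto knowledge is $u=\Omega$, and $E_{I,J}$ is the event identified by the parallel composition of the derivations through the chosen rules. As in [1], this event says nothing about the remaining rules.

**DEFINITION 3.2.** If $P(E_{I,J})>0$, the *actual* certainty factor is
$$CF(I,J)=\begin{cases}(P(h\mid E_{I,J})-p)/(1-p)&\text{if }P(h\mid E_{I,J})\ge p,\\ (P(h\mid E_{I,J})-p)/p&\text{otherwise.}\end{cases}$$
The *computed* certainty factor is $CF'(I,J)=(MB-MD)/(1-\min\{MB,MD\})$, where $MB=1-\prod_{r\in I}(1-c_r)$ and $MD=1-\prod_{s\in J}(1-c'_s)$.

These are Definitions 3.9 and 3.10 of [1] for the derivations at hand. By Theorem 5.2 of [1], $CF'$ is also the value that EMYCIN computes. With $\zeta=(1-MB)/(1-MD)$ we have $CF'=1-\zeta$ if $\zeta\le1$, and $CF'=1/\zeta-1$ if $\zeta\ge1$.

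A user may supply any part of the evidence, so we ask for correctness on every subset of the rules.

**DEFINITION 3.3.** A realization is *$\delta$-correct* if $|CF(I,J)-CF'(I,J)|\le\delta$ whenever $P(E_{I,J})>0$. It is *exact* if it is $0$-correct.

Let $X$ be the number of events $e_r$ that occur, and $Y$ the number of events $f_s$ that occur. The *depth of conflict* is $Z=\min\{X,Y\}$.

From now on $0\le\delta\le1/3$ and
$$\lambda=\max\{n^{1/3},\ n/\ln(1/\delta)\},$$
the second term being $0$ when $\delta=0$.

**PROPOSITION 3.1.** *In a $\delta$-correct realization, if $P(E_{I,J})>0$ then*

1. *$|P(\bar h\mid E_{I,J})-(1-p)\zeta|\le\delta$ when $\zeta\le1$, and*
2. *$|P(h\mid E_{I,J})-p/\zeta|\le\delta$ when $\zeta\ge1$.*

PROOF. The posterior is a continuous, piecewise linear function of the certainty factor, with slopes $p$ and $1-p$. Compare its values at $CF$ and at $CF'$. ∎

### 3.2. Two Elementary Cases

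In the absence of conflict, exactness does not force the evidence to be rare.

**EXAMPLE 3.1.** Suppose that all rules are confirming. Draw an integer $N\ge0$ with $P(N=\nu)=p(1-p)^\nu$, and let $h=\{N=0\}$. Given $N$, let the $e_r$ be independent with probabilities $(1-c_r)^N$. The sample space records only which of these events occur. Then $P(h\cap E_{I,\emptyset})=p$ and $P(E_{I,\emptyset})=p/(1-(1-p)\zeta)$. So the realization is exact, and all rules succeed together with probability at least $p$. ∎

With independent evidence, exactness is always attainable, but only with shallow conflicts.

**PROPOSITION 3.2.** *Every rule set has an exact realization in which the pieces of evidence are mutually independent and have positive probabilities. In every such realization,*
$$\Big(\sum_rc_rP(e_r)\Big)\Big(\sum_sc'_sP(f_s)\Big)\le1 .$$
*In particular, $\mathbb EZ\le1/c$ for $\mathcal R(n,c)$.*

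PROOF. Let there be $N$ rules, succeeding independently with probability $\varepsilon$. For a set $T$ of rules let $\pi(T)=(1+CF'(T))/2\in(0,1)$. Given that precisely the rules in $T$ succeed, let $h$ have probability
$$(1-\varepsilon)^{|T|-N}\sum_{T'\supseteq T}(-\varepsilon)^{|T'|-|T|}\pi(T').$$
For small $\varepsilon$ these numbers lie in $(0,1)$. By inclusion-exclusion, $h$ has probability $\pi(T)$ given that at least the rules in $T$ succeed. Hence $p=1/2$ and the realization is exact.

In any exact realization with independent evidence, inclusion-exclusion gives
$$(1-p)\prod_r\big(1-(1-c_r)P(e_r)\big)=P\Big(\bar h\cap\bigcap_r\bar e_r\Big)\le\prod_r(1-P(e_r)).$$
The left-hand side is positive, and $1-(1-c)x\ge(1-x)(1+cx)$. It follows that $\sum c_rP(e_r)\le p/(1-p)$. By symmetry, $\sum c'_sP(f_s)\le(1-p)/p$. Finally, $\mathbb EZ\le\min\{\mathbb EX,\mathbb EY\}$. ∎

## 4. AN ANALYSIS OF CONFLICTING DERIVATIONS

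In Sections 4.1 and 4.2 there are at most $n$ confirming rules, all with factor $1-q_1$, and at most $n$ disconfirming rules, all with factor $-(1-q_2)$. We fix a $\delta$-correct realization with $p\le1/2$ and put $q=\min\{q_1,q_2\}$. Constants depend on $q_1$ and $q_2$ only.

### 4.1. The Change of Branch

For integers $i,j\ge0$ let $\zeta(i,j)=q_1^iq_2^{-j}$ and
$$m(i,j)=\mathbb E[(X)_i(Y)_j],\qquad g(i,j)=(1-p)\,\zeta(i,j)\,m(i,j)-\mathbb E[(X)_i(Y)_j\mathbf 1_{\bar h}].$$
The quantity $g$ measures the departure from the confirming branch of the combination function. We examine it at points just past the change of branch.

**DEFINITION 4.1.** Let $w_1=-\ln q_1$, $w_2=-\ln q_2$, $w=\min\{w_1,w_2\}$ and $\rho=w_2/w_1$. Let $w_0$ be the positive generator of $\mathbb Zw_1+\mathbb Zw_2$ if $\rho$ is rational, and $w/2$ otherwise. A pair of nonnegative integers $(i,j)$ is a *corner* if
$$w_0\le\ln\zeta(i,j)=jw_2-iw_1\le w .$$

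Every corner satisfies $0<\rho j-i\le1$. When $q_1=q_2$, the corners are the pairs $(j-1,j)$.

**LEMMA 4.1.** *There is a constant $B$ such that each real $x\ge0$ lies within distance $B$ of the second coordinate of a corner.*

PROOF. For rational $\rho$, the values of $j$ in the integer solutions of $jw_2-iw_1=w_0$ form an arithmetic progression. For irrational $\rho$, the multiples of $w_2$ visit each open arc of $\mathbb R/w_1\mathbb Z$ with bounded gaps. In both cases $j\ge1$ forces $i\ge0$. ∎

**LEMMA 4.2.** *Let $\gamma=\cosh w_0-1>0$.*

1. *If $\zeta(i,j)\le1$, then $|g(i,j)|\le\delta\,m(i,j)$.*
2. *If $(i,j)$ is a corner, then $g(i,j)\ge(\gamma-\delta)\,m(i,j)$.*

PROOF. The variable $(X)_i(Y)_j$ is $i!\,j!$ times the sum of the indicators of the $E_{I,J}$ with $|I|=i$ and $|J|=j$. Apply Proposition 3.1 to each of these events. For part (2), note that $p\le1/2$ and $\zeta\ge\exp(w_0)$ imply
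$$(1-p)\zeta+p/\zeta-1\ge\tfrac12(\zeta+1/\zeta)-1\ge\gamma .\qquad∎$$

### 4.2. The Growth of the Moments

The next proposition is the central step. It bounds the moment at a corner by a moment of lower order.

**PROPOSITION 4.1.** *There is a constant $C_1\ge1$ with the following property. Let $(i,j)$ be a corner, and let $l,k$ be integers with $1\le l\le i$ and $1\le k\le j$. Suppose that $\delta\le\exp(-C_1kl)$ and $L\ge\max\{k,\,l,\,C_1n/k^2\}$. Then*
$$m(i,j)\le(C_1L)^{k+l}\,m(i-l,j-k).$$

PROOF. Write $m=m(i,j)$ and $m'=m(i-l,j-k)$. We define a linear functional, and estimate its value on one polynomial from both sides. The constant $C_1$ is chosen at the end.

*(a) The functional.* Let $W=(X)_i(Y)_{j-k}$. Where $W>0$, put $U=X-i$ and $V=Y-j+k$; elsewhere put $U=V=0$. Both variables lie in $\{0,\dots,n\}$. Where $W>0$ we have $(X)_i=(X)_{i-l}(U+l)_l$. Hence
$$\mathbb E[W(V)_k]=m,\qquad \mathbb E[W/(U+l)_l]\le m',\qquad \mathbb EW\le n^lm'.\tag{1}$$

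Given the outcome, let $U^*$ and $V^*$ be binomial with parameters $(U,q_1)$ and $(V,q_2)$. For a polynomial $R(x,y)$ define
$$\Lambda(R)=(1-p)\,\zeta(i,j)\,\mathbb E[W\,R(U^*,V)]-q_2^{-k}\,\mathbb E[W\mathbf 1_{\bar h}\,R(U,V^*)].$$
We have $W(U)_r(V)_s=(X)_{i+r}(Y)_{j-k+s}$. So Proposition 2.1 gives
$$\Lambda\big((x)_r(y)_s\big)=q_2^{\,s-k}\,g(i+r,\,j-k+s).\tag{2}$$

*(b) The polynomial.* Let
$$S(x)=H_k(x/n)^l,\qquad Q(y)=(y-k)^k\,H_k\big(L/(y-k)\big).$$
Then $S(0)=1$, and $Q$ is a monic polynomial of degree $k$. Let $x,y\in\{0,\dots,n\}$.

Since $n/k^2\le L$, Proposition 2.3 gives $|S(x)|\le(L/\max\{x,L\})^l$. Also $(x+l)_l\le(2\max\{x,L\})^l$. Thus $|S(x)|\le\min\{1,(2L)^l/(x+l)_l\}$.

If $y-k\ge L$, the argument of $H_k$ in $Q$ lies in $[L/n,1]$. In that case $|Q(y)|\le(y-k)^k\,n/(k^2L)\le(y)_k/C_1$. Otherwise $|y-k|\le L$, because $k\le L$, and then $|Q(y)|\le(6L)^k$. Together,
$$|S(x)Q(y)|\le\frac{(y)_k}{C_1}+\frac{(6L)^{k+l}}{(x+l)_l}.\tag{3}$$
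From $H_k^\sharp(1)\le6^k$ and $y+k\le3\max\{y-k,L\}$ we also obtain
$$S^\sharp(x)\le6^{kl},\qquad Q^\sharp(y)\le6^k\max\{y+k,L\}^k\le18^k\big((y)_k+L^k\big).\tag{4}$$

*(c) The estimate from below.* Expand $S(x)Q(y)$ in the products $(x)_r(y)_s$ with $s\le k$. The coefficient at $(r,s)=(0,k)$ is $1$. For every other term we have $\zeta(i+r,j-k+s)\le1$, because $(i,j)$ is a corner. By (2), Lemma 4.2 and Proposition 2.2,
$$\Lambda(SQ)\ge\gamma m-\delta q^{-k}\,\mathbb E[W\,S^\sharp(U)\,Q^\sharp(V)].$$
We apply (4), then (1), and then $n\le k^2L\le4^kL$. This yields
$$\Lambda(SQ)\ge\gamma m-\eta\,(m+L^{k+l}m'),\qquad\text{where }\eta=\delta\,(432/q)^{kl}.$$

*(d) The estimate from above.* Insert (3) into both terms of $\Lambda$, and use Proposition 2.1, (1) and $(1-p)\zeta(i,j)\le1/q$. We find
$$\Lambda(SQ)\le\frac1q\Big(\frac m{C_1}+(6L)^{k+l}q^{-l}m'\Big)+\frac m{C_1}+q^{-k}(6L)^{k+l}m'\le\frac{2m}{qC_1}+2\Big(\frac{6L}q\Big)^{k+l}m'.$$

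By assumption $\eta\le(432\exp(-C_1)/q)^{kl}$. For all sufficiently large $C_1$ we therefore have $\eta+2/(qC_1)\le\gamma/2$, whatever $k$ and $l$ are. Parts (c) and (d) then give
$$m\le\Big(1+\frac4\gamma\Big(\frac6q\Big)^{k+l}\Big)L^{k+l}m'.$$
For sufficiently large $C_1$ this is at most $(C_1L)^{k+l}m'$. ∎

The two requirements $L\ge k$ and $L\ge C_1n/k^2$ balance when $k$ is of order $n^{1/3}$. This is the origin of the cube root. We now apply the proposition repeatedly.

**PROPOSITION 4.2.** *There is a constant $C_2$ such that $m(i,j)\le(C_2\lambda)^{i+j}$ for every corner with $j\ge n^{1/3}$.*

PROOF. Fix $\theta\in(0,1]$ with $4\rho\theta^2C_1\le1$, and let $\kappa=\theta\sqrt{n/\lambda}$. Then
$$\kappa\le n^{1/3}\le\min\{j,\lambda\},\qquad\kappa^2\le\theta^2\ln(1/\delta).$$
We distinguish two cases.

If $\kappa\le\max\{8B,\,8/\rho,\,4\}$, then $n/\lambda$ is bounded by a constant, and $m(i,j)\le n^{i+j}$ suffices.

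Otherwise divide $[0,j]$ into $\lceil j/\kappa\rceil$ equal parts; their length lies between $\kappa/2$ and $\kappa$. At the endpoint $j$ take the corner $(i,j)$. At every other division point, including $0$, take a corner supplied by Lemma 4.1. The difference $(l,k)$ of two consecutive corners satisfies
$$\kappa/4\le k\le5\kappa/4,\qquad|l-\rho k|\le1 .$$
Since $\rho k\ge2$, we have $1\le l\le2\rho k$. Hence $C_1kl\le4\rho C_1\kappa^2\le\ln(1/\delta)$.

Moreover $k$, $l$ and $C_1n/k^2\le16C_1\lambda/\theta^2$ are all bounded by a constant times $\lambda$. Proposition 4.1 therefore applies at every step, with the same constant multiple $L$ of $\lambda$. The lowest corner has coordinate sum at most $(1+\rho)B$, so
$$m(i,j)\le(C_1L)^{i+j}\,n^{(1+\rho)B}.$$
The last factor is absorbed into the constant, because $n\le j^3\le8^j$. ∎

### 4.3. Summary

The change of branch in the combination function limits the growth of the factorial moments. We translate this into a bound on the depth of conflict, valid for every prior.

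**THEOREM 4.1.** *Let $n\ge1$ and $0\le\delta\le1/3$.*

1. *For each $c\in(0,1)$ there is a constant $C$, depending on $c$ only, such that every $\delta$-correct realization of $\mathcal R(n,c)$ satisfies*
$$P(Z\ge t)\le(C\lambda/t)^{2t}\qquad\text{for all integers }t\ge\lambda .$$
2. *Let $\Gamma\subset(-1,1)$ be finite. There are constants $C,\theta>0$, depending on $\Gamma$ only, with the following property. If a rule set has at most $n$ rules of each sign and all its factors lie in $\Gamma$, then every $\delta$-correct realization satisfies*
$$P(Z\ge t)\le(C\lambda/t)^{\theta t}\qquad\text{for all }t\ge C\lambda .$$

PROOF. Interchanging $h$ and $\bar h$, and reversing the signs of all rules, preserves $\delta$-correctness and $Z$. After replacing $\Gamma$ by $\Gamma\cup(-\Gamma)$ we may thus assume $p\le1/2$.

*ad (1).* The pair $(t-1,t)$ is a corner, and $(X)_{t-1}(Y)_t\ge(t!)^2\ge(t/3)^{2t}$ whenever $Z\ge t$. Apply Markov's inequality and Proposition 4.2.

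*ad (2).* Let $t'=t/|\Gamma|$. If $Z\ge t$, there are a positive and a negative value in $\Gamma$, each carried by at least $t'$ successful rules. Fix such a pair of values and discard all other rules. The realization remains $\delta$-correct.

By Lemma 4.1 there is a $\theta>0$, depending on $\Gamma$ only, such that for all sufficiently large $t$ some corner has $j\ge\theta t$ and $i,j\le t'$. If $C$ is large and $t\ge C\lambda$, this corner exists and $\theta t\ge n^{1/3}$. For integers $x\ge i$ we have $(x)_i\ge(x/3)^i$. Proposition 4.2 now gives
$$P(X\ge t',\,Y\ge t')\le(3C_2\lambda/t')^{i+j}\le(3C_2|\Gamma|\lambda/t)^{\theta t},$$
provided that $C\ge3C_2|\Gamma|$. Summing over the pairs costs a factor of at most $|\Gamma|^2$. Since $\theta t\ge1$, it is absorbed by enlarging $C$. ∎

## 5. REALIZATIONS ATTAINING THE BOUND

Throughout this section the rule set is $\mathcal R(n,c)$ and $q=1-c$. The prior will be $1/2$, so that $CF(I,J)=2P(h\mid E_{I,J})-1$. With $d=|I|-|J|$ we have $CF'(I,J)=2F(d)-1$, where
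$$F(d)=1-\tfrac12q^d\quad(d\ge0),\qquad F(-d)=1-F(d).$$
We first construct a mixture of independent distributions whose posterior equals $F(d)$ for $|d|\le K$. We then remove the remaining error.

### 5.1. A Mixture of Independent Distributions

**DEFINITION 5.1.** Let $K\ge1$ be an integer, let $0<b\le qK/2$, and let $\varphi$ be as in Proposition 2.4. Put $a=b/(5K^2+1)$ and $\psi(z)=\varphi(z/b)$. For $z>0$ define
$$\alpha(z)=\tfrac12+\tfrac12\psi(qz)+\psi(1/z)-\tfrac12\psi(q/z),\qquad\beta(z)=\alpha(1/z),$$
$$\mu(z)=\alpha(z)+\beta(z)=1+\psi(z)+\psi(1/z).$$

Thus $\psi=-1$ on $(0,a)$, $|\psi|\le1/4$ on $[a,\infty)$, and $\psi=0$ on $(b,\infty)$. We also have $a\le1/12$ and $ab\le q^2/20$.

**LEMMA 5.1.** *The functions $\alpha$ and $\beta$ are nonnegative and vanish outside $[a,1/a]$. On that interval $1/2\le\mu\le3/2$.*

PROOF. If $z<a/q$, then $\psi(qz)=-1$. Also $q/z>q^2/a>b$, so $\psi(1/z)=\psi(q/z)=0$. Hence $\alpha(z)=0$.

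If $z>1/a$, then $\psi(1/z)=\psi(q/z)=-1$ and $\psi(qz)=0$. Again $\alpha(z)=0$.

In the remaining range $\psi(qz)\ge-1/4$, $\psi(1/z)\ge-1/4$ and $\psi(q/z)\le1/4$. Hence $\alpha(z)\ge0$. The claims about $\beta$ and $\mu$ now follow from their definitions. ∎

For integers $d$ let
$$A(d)=\int_0^\infty\alpha(z)z^{d-1}dz,\qquad M(d)=\int_0^\infty\mu(z)z^{d-1}dz=A(d)+A(-d),$$
and let $\Delta(d)=F(d)M(d)-A(d)$.

**LEMMA 5.2.** *We have $\Delta(d)=0$ for $|d|\le K$, and $|\Delta(d)|\le(b/q)^{|d|}$ for all $d$.*

PROOF. The function $\Delta$ is odd, so we may assume $d\ge1$. Then
$$\Delta(d)=A(-d)-\tfrac12q^dM(d)=\int_0^\infty\big(\beta(z)-\tfrac12\mu(z/q)\big)z^{d-1}dz .$$
By Definition 5.1 the bracket equals $\psi(z)-\frac12\psi(qz)-\frac12\psi(z/q)$. Therefore
$$\Delta(d)=\Big(1-\frac{q^d+q^{-d}}2\Big)\,b^d\int_0^1\varphi(z)z^{d-1}dz .$$
Both claims follow from Proposition 2.4. ∎

**DEFINITION 5.2.** The *mixture with parameters $K,b$* is the following realization.

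1. Draw $z\in[a,1/a]$ with density $\mu(z)/(zM(0))$.
2. Given $z$, let all events be independent, with probability $\alpha(z)/\mu(z)$ for $h$, probability $az$ for each $e_r$, and probability $a/z$ for each $f_s$.

The sample space records only which of these $2n+1$ events occur.

For $|I|=i$, $|J|=j$ and $d=i-j$, the mixture satisfies
$$P(E_{I,J})=a^{i+j}\frac{M(d)}{M(0)},\qquad P(h\cap E_{I,J})=a^{i+j}\frac{A(d)}{M(0)}.\tag{5}$$
In particular $P(h)=1/2$.

**PROPOSITION 5.1.** *The mixture with $b=qK/2$ is $10^{-K}$-correct. Moreover $CF(I,J)=CF'(I,J)$ whenever $|I|$ and $|J|$ differ by at most $K$.*

PROOF. By (5) the error is $2|\Delta(d)|/M(d)$, which vanishes for $|d|\le K$. The function $M$ is even, and integration over $[1/(2a),1/a]$ gives $M(d)\ge\frac12(\ln2)(2a)^{-|d|}$. For $|d|>K$ the error is therefore at most
$$\frac4{\ln2}\Big(\frac{2ab}q\Big)^{|d|}\le6\cdot10^{-|d|}\le10^{-K}.\qquad∎$$

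### 5.2. The Removal of the Remaining Error

With a smaller value of $b$, the error can be removed by altering the event $h$ alone.

**PROPOSITION 5.2.** *Let $K=\lceil2n^{1/3}\rceil$ and $b=q/2$. There is an exact realization of $\mathcal R(n,c)$, with $P(h)=1/2$, in which the evidence has the same joint distribution as in the mixture with parameters $K,b$.*

PROOF. Let $G_{I,J}$ be the event that precisely the rules indexed by $I$ and $J$ succeed. Write $i=|I|$ and $j=|J|$, and define
$$\sigma(I,J)=\frac1{M(0)}\sum_{I'\supseteq I,\ J'\supseteq J}(-1)^{|I'|+|J'|-i-j}\,a^{|I'|+|J'|}\,\Delta(|I'|-|J'|).$$
For every $I,J$, add $\sigma(I,J)$ to the probability of the outcome $h\cap G_{I,J}$, and subtract it from that of $\bar h\cap G_{I,J}$.

This leaves the distribution of the evidence unchanged. By inclusion-exclusion it increases $P(h\cap E_{I,J})$ by $a^{i+j}\Delta(i-j)/M(0)$. By (5) the new posterior given $E_{I,J}$ is $F(i-j)$, as required.

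It remains to show that no probability becomes negative. Lemma 5.2 gives $|\Delta|\le2^{-K-1}$ everywhere, and so
$$M(0)\,|\sigma(I,J)|\le2^{-K-1}a^{i+j}(1+a)^{2n}.$$
For $1/2<z<2$ the numbers $qz$, $1/z$ and $q/z$ all exceed $b$. Hence $\alpha=\beta=1/2$ on this interval. We integrate over $(1,2)$ if $i\ge j$, and over $(1/2,1)$ otherwise. This shows that, before the change,
$$M(0)\min\{P(h\cap G_{I,J}),\,P(\bar h\cap G_{I,J})\}\ge\tfrac12(\ln2)\,a^{i+j}(1-2a)^{2n}.$$
Finally $a\le1/12$ and $an\le n/(10K^2)\le K/80$. Therefore
$$\Big(\frac{1+a}{1-2a}\Big)^{2n}\le\exp(8an)\le\exp(K/10)\le2^K\ln2 .$$
So $|\sigma(I,J)|$ exceeds neither of the two probabilities. ∎

### 5.3. Summary

The two constructions together match the bound of Section 4 over the whole range of $\delta$.

**THEOREM 5.1.** *Let $0<c<1$, $q=1-c$, $n\ge1$ and $0\le\delta\le1/3$. There is a $\delta$-correct realization of $\mathcal R(n,c)$ in which $P(h)=1/2$, every $E_{I,J}$ has positive probability, and every single rule has exactly its assigned factor, such that*

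1. $P\big(Z\ge\lfloor q\lambda/216\rfloor\big)\ge\dfrac1{18\ln(108n/(q\lambda))}$, *and*
2. *$P(Z\ge t)\ge(\lambda/(Ct))^{2t}$ for all integers $t$ with $\lambda\le t\le n$, where $C$ depends on $c$ only.*

PROOF. If $\lambda=n^{1/3}$, take the realization of Proposition 5.2. There $2n^{1/3}\le K\le3n^{1/3}$ and $q/(12K^2)\le a\le q/(10K^2)$.

Otherwise take the realization of Proposition 5.1 with $K=\lceil\ln(1/\delta)\rceil\le2\ln(1/\delta)$. There $10^{-K}\le\delta$ and $q/(12K)\le a\le q/(10K)$. In both cases
$$q\lambda/108\le an\le\lambda/10 .$$

The distribution of $(X,Y)$ may be computed in the mixture. By Lemma 5.1 we have $M(0)\le3\ln(1/a)$, and $z\in[1/2,2]$ with probability at least $\ln2/(3\ln(1/a))$. Given such a $z$, the variables $X$ and $Y$ are independent binomials with means at least $an/2$.

*ad (1).* A binomial variable reaches the integer part of its mean with probability at least $1/2$ [11]. Hence $P(Z\ge\lfloor an/2\rfloor)\ge\ln2/(12\ln(1/a))$, which implies the claim.

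*ad (2).* We have
$$P(Z\ge t)\ge P(X=Y=t)\ge\binom nt^2a^{2t}(1-2a)^{2n}\,\frac{\ln2}{3\ln(1/a)}.$$
Here $\binom nt\ge(n/t)^t$ and $(1-2a)^{2n}\ge\exp(-5an)\ge\exp(-t/2)$. Since $n\le t^3$, we also have $\ln(1/a)\le\ln(108t^3/q)$, which is at most a constant to the power $t$. The claim follows. ∎

**COROLLARY 5.1.** *For each $c\in(0,1)$ there is a constant $C$ such that, for all $n\ge1$, all $0\le\delta\le1/3$ and all integers $t$ with $\lambda\le t\le n$,*
$$\Big(\frac{\lambda}{Ct}\Big)^{2t}\le\ \sup P(Z\ge t)\ \le\Big(\frac{C\lambda}{t}\Big)^{2t},$$
*the supremum being taken over all $\delta$-correct realizations of $\mathcal R(n,c)$. In particular, over the exact realizations, the supremum of the probability that all $2n$ rules succeed is $n^{-4n/3}\exp(O(n))$.*

PROOF. Combine Theorems 4.1 and 5.1. For the last statement take $\delta=0$ and $t=n$. ∎

## 6. CONCLUSION

The consistency results of [1] for co-concluding rules can be extended to conflicting derivations without redefining the certainty factor. For $n$ rules on each side, all of one strength, we have found the order of the largest conflict that any such extension can accommodate. It is $n^{1/3}$ if the model is to be exact, and $\max\{n^{1/3},n/\ln(1/\delta)\}$ if an error $\delta$ is accepted. Exactness with independent evidence allows only a bounded expected depth.

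Several matters remain open. Our constants are not optimized, so the results describe growth with $n$ and say little about small rule sets. The matching construction uses equal strengths and the prior $1/2$; we have not determined the best depth for a prescribed different prior or for prescribed unequal strengths. The constants in the upper bound depend on the finite set from which the factors are drawn, and we do not know whether they can be made uniform over an interval of strengths. The combination functions for composite hypotheses and for uncertain evidence have not been considered.
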